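# Swap-Test Elimination for Stochastic Bandits with Constraints: A Black-Box Reduction for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic continuum-armed bandits with constraints (SCBwC). A learner maximizes an unknown reward subject to unknown constraints, and violations do not cancel across rounds. Existing guarantees come from confidence bounds built for particular function classes. We show that, for **arbitrary** reward and constraint classes, the problem reduces to unconstrained bandits.

Suppose each class has an unconstrained algorithm with regret $\sqrt{\Gamma_j n}$ on small finite sets of arms, and let $\Gamma=\sum_j\Gamma_j$. Using these algorithms as black boxes, Swap-Test Elimination Learning (STEL) achieves $\tilde O(\sqrt{\Gamma\kappa T})$ regret and cumulative violation without Slater's condition. Here $\kappa$ is the logarithm of the number of arms or of a covering number. The rate is optimal in $\Gamma$, $\kappa$ and $T$ up to powers of $\log T$.

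As a consequence, one dimension determines both the constrained and the unconstrained minimax rate, in the worst case over sets of arms and up to logarithmic factors in the horizon and the number of arms. It is the size of the largest set of arms on which a class is as hard as an unstructured bandit. The reduction extends to delayed feedback. We also prove that analyses based on optimism cannot give these results.

## 1 Introduction

Many sequential decision problems require optimizing an unknown response while other unknown responses stay within limits. A clinical trial seeks an effective dose with tolerable toxicity. An architecture search seeks an accurate network with acceptable training time. Every trial is run on the real system, so a harmful decision is not undone by a cautious one later.

The literature treats such constraints in three ways. Safe methods avoid all violations but need a known safe starting point [4]. Primal-dual methods control the signed sum of the constraint values, which permits cancellation [3]. A third line controls the cumulative violation, the sum of the positive parts [1, 2, 5].

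For this last metric, Guo, Zhu and Liu [1] proved a unified theorem: pointwise confidence bounds for the reward and the constraint can be converted into bounds on regret and violation. In each kernelized setting they examined, their rate matched that of the corresponding unconstrained algorithm. This suggests a general question.

> If the reward and the constraints can each be optimized separately with low regret, can the constrained problem be solved at the same rate?

Confidence bounds cannot settle this question, because a function can be easy to optimize and hard to estimate. An increasing efficacy curve is maximized at the highest dose, and an increasing toxicity curve is minimized at the lowest. Both unconstrained algorithms have zero regret and learn nothing about the highest tolerable dose.

In this paper we answer the question positively for all function classes. The only structural requirement is that the unconstrained algorithms also work on small subsets of the arms.

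### 1.1 Main Contribution

**Algorithm Design.** We introduce the *swap test*, which turns any bandit algorithm into a rule for eliminating arms that have never been played. The algorithm is run on a random half of a sample of bad arms. The run is then replayed with a candidate arm added, whose observations are borrowed from another bad arm. A good candidate must attract the algorithm's attention, while a typical bad candidate barely changes the run. STEL combines this test with a search for the optimal value, in which an incumbent arm pays for exploring below that value.

**Theoretical Results.**

- For arbitrary classes, STEL achieves $\tilde O(\sqrt{\Gamma\kappa T})$ regret and cumulative violation (Theorem 1). The bound involves neither the metric entropy nor the eluder dimension of the classes. It has a matching lower bound (Theorem 4).
- In the worst case over sets of arms, the constrained and unconstrained minimax rates are determined by the same dimension (Theorem 2).
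- If feedback arrives within $D$ rounds with probability $\rho$, the dependence on $D$ is additive (Theorem 3).
- If negative regret is not credited, the best universal rate is $T^{3/5}$ (Theorem 5). Optimistic analyses such as [1] bound this stronger regret, so they cannot yield Theorem 1.

| Reference | Classes | Regret and cumulative violation | With delayed feedback |
|---|---|---|---|
| [2] | RKHS | $\tilde O(\gamma_T\sqrt T)$ | N/A |
| [1] | RKHS | $\tilde O(\gamma_T\sqrt T)$ | $\tilde O(\gamma_T(\sqrt T+D)/\rho)$ |
| **STEL** | RKHS | $\tilde O(\sqrt{\gamma_TT})$ | $\tilde O(\sqrt{\gamma_TT/\rho}+D)$ |
| **STEL** | **Arbitrary** | $\tilde O(\sqrt{\Gamma\kappa T})$, tight | $\tilde O(\sqrt{\Gamma\kappa T/\rho}+\min(\beta,\Gamma)\kappa D)$ |

*Table 1: Our results and related work. Here $\gamma_T$ is the maximum information gain, and $\beta$ is the number of batches used by the unconstrained algorithms. The third row is for squared exponential and Matérn kernels in fixed dimension.*

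The results are statistical. The swap test is not computationally efficient in general, and we have not optimized constants.

### 1.2 Related Work

**Bandits with Unknown Constraints.** Cumulative violation is controlled through optimism in [1, 2] for kernels and in [5] for linear functions. For general classes, [6] uses a regression oracle and the eluder dimension of the constraint class. The work [7] avoids the eluder dimension in a contextual model with a convex cost class of small entropy. The work [8] reduces long-term constraints to regression. Monotonicity is used together with a kernel assumption in [9]. Our reduction needs only regret guarantees.

**Bandits with General Function Classes.** A small eluder dimension [10] is sufficient for low regret but not necessary. The bounds given by the decision-estimation coefficient [11] are in general separated by the cost of estimating the model. Learnability is characterized by a volume parameter [12, 13], with an exponential gap in rates. Our $\kappa$ is a constrained version of that parameter, on a logarithmic scale. The work [14] shows that no dimension of finite character describes learnability on a fixed set of arms. Theorem 2 avoids this obstacle by taking the worst case over subsets.

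**Delayed Feedback.** The censoring method of [15], used in [1], multiplies the delay by $\gamma_T$. Without constraints, [16] obtains an additive delay term for kernels.

**Techniques.** Eliminating a constant fraction of the candidates from a small random sample goes back to Clarkson [18] and to the inference dimension of [19]. Testing a candidate by inserting it into an exchangeable sample is the idea of conformal prediction [20]. That subsampling stabilizes any algorithm is shown in [21]. Paying for exploration with a default arm resembles conservative bandits [22]. The swap test adapts the first three ideas to a noisy, adaptive black box.

## 2 Problem Formulation

Let $\mathcal X$ be a standard Borel space of arms. Let $\mathcal F,\mathcal G_1,\dots,\mathcal G_J$ be known nonempty classes of functions $\mathcal X\to[0,1]$, where $J\ge0$. All functions and algorithms are measurable. The reward $f\in\mathcal F$ and the costs $g_j\in\mathcal G_j$ are unknown, and the budgets $b_j\in[0,1]$ are known.

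In round $t\le T$, where $T\ge2$, the learner plays $x_t$ and observes
$$f(x_t)+\eta_t^0\qquad\text{and}\qquad g_j(x_t)+\eta_t^j,\quad 1\le j\le J.$$

**Regret and cumulative constraint violation.** We assume that a feasible arm exists and put $f^*=\sup\{f(x):g_j(x)\le b_j\ \forall j\}$. As in [1], define
$$\mathcal R(T)=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad \mathcal V(T)=\sum_{t=1}^T\max_j\big(g_j(x_t)-b_j\big)^+ .$$
For $J=0$ we set $\mathcal V(T)=0$. The model of [1] is the case $J=1$ with RKHS balls, after an affine rescaling.

**Base learners.** Put $h_0=f$ and $h_j=1-g_j$, and let $\mathcal H_j$ be the corresponding classes, so that larger values are always better. A *base learner* $\mathcal A_j$ is an unconstrained bandit algorithm for $\mathcal H_j$. It receives a finite set $S$ of arms, a horizon $n$, and a target level, which it may ignore.

A *scale* is a number $2^{-i}$ with $i\ge0$ an integer. For a failure probability $p\in(0,1)$, put $L=\lceil\log_2(2T^3/p)\rceil\ge5$. The notation $\tilde O$ hides only constants and powers of $L$.

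## 3 Swap-Test Elimination Learning Framework

STEL takes as input the base learners, integers $\Gamma_j\ge1$, a distribution $\pi$ on $\mathcal X$, and a number $\kappa\ge1$. Set
$$\Gamma=\sum_{j=0}^J\Gamma_j,\qquad m_j=2^{31}L^3\Gamma_j,\qquad M=8L\sum_{j=0}^Jm_j,\qquad P=\lceil2\kappa\rceil+L .$$
We assume
$$T\ge2^{31}L^7\Gamma\kappa,\tag{1}$$
since otherwise any policy satisfies our upper bounds. Let $\epsilon_*$ be the smallest scale that is at least $\sqrt{L^7\Gamma\kappa/T}$. There are at most $L$ scales in $[\epsilon_*,1]$.

A *request* asks for one fresh observation of $(h_0,\dots,h_J)$ at an arm.

---

**STEL Framework for SCBwC**

**Initialization:** any incumbent arm $\bar x$, and $\bar w=1$.

For $\epsilon=1,\frac12,\dots,\epsilon_*$:

- **Descent:** call Search$(w,\epsilon)$ for $w=\bar w,(\bar w-\epsilon)^+,(\bar w-2\epsilon)^+,(\bar w-4\epsilon)^+,\dots$ until a call succeeds.
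- **Bisection:** if some call failed, bisect over multiples of $\epsilon$ until the highest successful level and the lowest failed level differ by $\epsilon$.
- **Paired play:** throughout, serve each request by playing the requested arm and then $\bar x$.
- **Incumbent update:** let $w$ be the highest successful level. Replace $\bar x$ by the arm returned at $w$, and $\bar w$ by $\min(\bar w,w+2\epsilon)$.

Then play $\bar x$. The procedure is cut off after round $T$.

---

Search looks for an arm that nearly meets the targets $v_0=w$ and $v_j=1-b_j-\epsilon$ for $j\ge1$. The *deficit* of an arm is
$$\operatorname{def}(x)=\max_{0\le j\le J}\big(v_j-h_j(x)\big)^+ .$$

---

**Search$(w,\epsilon)$**

Set $A=\mathcal X$. Perform up to $P$ trials, as long as $\pi(A)>0$:

- **Sampling:** draw $M$ arms independently from $\pi(\cdot\mid A)$.
- **Screening:** for each draw $x$ and $\Delta=1,\frac12,\dots,\epsilon$, make $2L/\Delta^2$ requests at $x$ and compute their means $\hat h_j$. If $\hat h_j\le v_j-2\Delta$ for some $j$, give the draw the label $(j,\Delta)$ with the least such $j$ and stop screening it.
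- **Success:** if some draw has no label, return it.
- **Elimination:** for each label $(j,\Delta)$ held by at least $m_j$ draws, apply SwapTest$(j,v_j,\Delta)$ to the first $m_j$ of them. Remove the rejected set from $A$.

If no arm was returned, fail.

---

To describe the test, fix $(j,v,\Delta)$. A *table* for an arm is a sequence of independent entries. Each entry is the average of two observations of $h_j$ at that arm, plus an independent $\mathcal N(0,\frac12)$ variable. Revealing an entry costs two requests. A *record* is a pair (arm, table).

A *probe* of a collection of records works as follows.

1. Order the records uniformly at random, and let $S$ list their distinct arms in that order.
2. For every scale $\sigma\ge\Delta$, run $\mathcal A_j$ on $S$ a total of $L$ times, with horizon $n_\sigma=64\Gamma_j/\sigma^2$ and level $v-\Delta+\sigma$. Answer each pull with the next unread entry of the first record carrying the pulled arm.
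3. *Flag* a record if some run, at scale $\sigma$, asks it for more than $\tau_\sigma=1/(2^{11}L\sigma^2)$ entries.

The *usage* of a record is $\lfloor\Delta^2r\rfloor$, where $r$ is the total number of its entries read. Records outside the collection have usage zero and are not flagged. Probing an empty collection does nothing.

---

**SwapTest$(j,v,\Delta)$ on arms $z_0,\dots,z_{m-1}$, where $m=m_j$**

Let $Y_i$ be a fresh table for $z_i$.

- **Bagged probe:** put each record $(z_i,Y_i)$, $1\le i<m$, in a bag independently with probability $\frac12$. Probe the bag, and let $U=(U_1,\dots,U_{m-1})$ be the usages.
- **Completion:** reveal the first $(U_i+1)/\Delta^2$ entries of each $Y_i$ with $i\ge1$, and the first $1/\Delta^2$ entries of $Y_0$.
- **Replay:** hold all tables fixed. Let $q(u)$ be the probability that a bagged probe has usage vector $u$. For $x\in\mathcal X$, add the *swapped record* $(x,Y_0)$ to the random bag. Let $q_x(u)$ be the probability that the other records have usage vector $u$ and the swapped record is not flagged.
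- **Rejection:** output $E=\{x:q_x(U)\ge q(U)/2\}$.

---

We explain the idea behind the test. If $x$ were good, the base learner would pull it often. A few borrowed observations cannot reveal the swap, so the swapped record gets flagged and $q_x$ has almost no mass. If $x$ is a typical bad arm, it is exchangeable with the sample, and few records are flagged.

The difficulty is that adding $x$ may redirect the learner to data that we have not collected. Collecting new data for each candidate would be too expensive. Bagging solves this problem. The usage vector has much less entropy than the bag, so its law hardly depends on a typical record. One real probe therefore supplies the data for all replays.

Our guarantees use two assumptions and one condition on the base learners.

**Assumption 1.** The vectors $(\eta_t^0,\dots,\eta_t^J)$ are i.i.d. over $t$, with centered 1-sub-Gaussian coordinates. Their law is unknown.

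**Assumption 2.** The set $G=\{x:f(x)\ge f^*-T^{-1/2},\ g_j(x)\le b_j+T^{-1/2}\ \forall j\}$ satisfies $\pi(G)\ge e^{-\kappa}$.

For $N\ge3$ arms, Assumption 2 holds with $\pi$ uniform and $\kappa=\ln N$. For uniformly Hölder classes on $[0,1]^d$, it holds with $\pi$ uniform on a net and $\kappa=O(d\log T)$.

**Condition 1.** For every $j$, every $S$ with $|S|\le\min(m_j,T)$, every $n\le T$, every $h\in\mathcal H_j$ and every level $w\le\max_Sh$, the learner $\mathcal A_j$ satisfies
$$\mathbb E\sum_{t=1}^n\big(w-h(x_t)\big)^+\le\sqrt{\Gamma_jn}$$
under any i.i.d. centered 1-sub-Gaussian noise.

In particular, any algorithm with expected regret at most $\sqrt{\Gamma_jn}$ on these sets satisfies Condition 1. The number $\Gamma_j$ may depend on $T$, so slower rates are covered.

The next two lemmas assume (1), Assumptions 1 and 2, and Condition 1.

**Lemma 1.** Let $\Delta\ge\epsilon_*$ be a scale. Let $z_0,\dots,z_{m_j-1}$ be i.i.d. from a distribution $\nu$ supported on $\{x:v-6\Delta\le h_j(x)\le v-\Delta\}$. Then SwapTest$(j,v,\Delta)$ has the following properties.

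- (a) It makes at most $4m_j/\Delta^2$ requests, and $E$ is determined by the revealed data.
- (b) $\mathbb P(x\in E)\le2^{1-L}$ for every $x$ with $h_j(x)\ge v$.
- (c) $\mathbb E[\nu(E)]\ge3/4$.

**Lemma 2.** Let $w\in[0,1]$, let $\epsilon\ge\epsilon_*$ be a scale, and put $\Lambda=2^{40}L^6\Gamma\kappa$. With probability at least $1-p/(2T)$, Search$(w,\epsilon)$ has the following properties.

- (a) A returned arm has deficit at most $3\epsilon$.
- (b) The call succeeds if $w\le(f^*-\epsilon)^+$.
- (c) The sum of $\operatorname{def}(x)+\epsilon$ over its requests is at most $\Lambda/\epsilon$.

These lemmas give our main result. The proofs are in Appendix A.

**Theorem 1.** Let the function classes be arbitrary. Under Assumptions 1 and 2 and Condition 1, with probability at least $1-p$, STEL satisfies
$$\mathcal R(T)\le CL^{7/2}\sqrt{\Gamma\kappa T},\qquad \mathcal V(T)\le CL^{7/2}\sqrt{\Gamma\kappa T},$$
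where $C$ is an absolute constant.

**Remark 1.** Low regret on the full domain alone cannot replace Condition 1. Take any problem with $J=1$ and $b_1<1$. Add one arm with $f=g_1=1$ and one with $f=g_1=0$. Both unconstrained problems become trivial, while the constrained optimum is unchanged and the new arms reveal nothing about it.

## 4 STEL for SCBwC over General Function Classes

We first instantiate Theorem 1, treating $J$, $d$ and the kernel parameters as constants.

**Corollary 1.** STEL achieves the following regret and violation with probability at least $1-p$.

1. $\tilde O(\sqrt{\gamma_TT})$ for RKHS balls of fixed radius on $[0,1]^d$ with a squared exponential or Matérn kernel.
2. $\tilde O(T^{d/(d+1)})$ for 1-Lipschitz functions on $[0,1]^d$, each monotone in a known direction along a known coordinate.
3. $\tilde O(\sqrt{T\log N})$ for nondecreasing functions on $N$ ordered arms.

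Theorem 1 calls the base learners only on sets of $\tilde O(\Gamma_j)$ arms. This leads to a characterization for all classes.

Let $|\mathcal X|=N\ge3$, $J=1$ and $p=1/T$. Let $\mathfrak R_n(\mathcal H,S)$ be the minimax expected unconstrained regret over $n$ rounds when the arm set is $S$. Let $\mathfrak C_n(S,b)$ be the minimax value of $\max(\mathbb E\mathcal R(n),\mathbb E\mathcal V(n))$ over feasible instances with arm set $S$ and budget $b$, or zero if there are none. Both worst cases include the noise law. Define
$$\Gamma^{\rm unc}=1+\max_{j,\,S,\,n\le T}\frac{\mathfrak R_n(\mathcal H_j,S)^2}{n},\qquad \Gamma^{\rm con}=1+\sup_{S,\,b,\,n\le T}\frac{\mathfrak C_n(S,b)^2}{n}.$$

Call $S$ *unstructured* for $\mathcal H$ if, for some $n\le T$,
$$\mathfrak R_n(\mathcal H,S)\ge\sqrt{\frac{n|S|}{2^{31}L^3}}.$$
On such a set, knowing the class saves only logarithmic factors over an $|S|$-armed bandit. Let $\dim_T(\mathcal H)$ be the largest size of an unstructured set, or zero if there is none.

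**Theorem 2.** For any $\mathcal F$ and $\mathcal G_1$, let $\mathsf d=1+\dim_T(\mathcal H_0)+\dim_T(\mathcal H_1)$. Then
$$\tilde\Omega(\mathsf d)\le\Gamma^{\rm unc}\le\tilde O(\mathsf d\log N),\qquad \tilde\Omega(\mathsf d)\le\Gamma^{\rm con}\le\tilde O(\mathsf d\log N).$$

Thus, up to these factors, the only obstacle to learning is an embedded unstructured bandit, with or without constraints. The proofs are in Appendix B.

## 5 STEL for SCBwC with Delayed Feedback

Suppose coordinate $j$ of the feedback from round $t$ arrives at the end of round $t+d_t^j$. The delay vectors are i.i.d., independent of the noise, and may have infinite entries. In this section the noise coordinates are mutually independent.

The learner chooses $\rho\in(0,1]$. Let $D$ be any integer with $\mathbb P(d_t^j\le D)\ge\rho$ for all $j$. The learner does not need to know $D$.

Delayed STEL uses the smallest scale $\epsilon_*\ge\min\{1,\sqrt{L^8\Gamma\kappa/(\rho T)}\}$. Within a trial it runs the screenings in parallel and then the tests in parallel, so requests come in batches. It serves a batch by cycling through all its requests, with paired play, until each has received every coordinate. It uses the first value to arrive, breaking ties by round.

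**Theorem 3.** In the setting of Theorem 1, suppose each base learner uses at most $\beta$ batches, where $\beta=T$ is always allowed. With probability at least $1-p$, Delayed STEL satisfies
$$\mathcal R(T),\ \mathcal V(T)\le\tilde O\Big(\sqrt{\Gamma\kappa T/\rho}+\min(\beta,\Gamma)\,\kappa D\Big).$$
For the kernels of Corollary 1, this is $\tilde O(\sqrt{\gamma_TT/\rho}+D)$.

Taking $\rho=\frac12$ makes $D$ the largest median delay, which is at most twice the largest mean. The kernel bound then matches the unconstrained result of [16]. The proof is in Appendix C.

## 6 Optimality of STEL

Let $\mathcal M_{k,\ell}$ be the class of functions $[k]\times[\ell]\to[0,1]$ that are nondecreasing in the second coordinate. It models $k$ drugs with $\ell$ doses each.

**Theorem 4.** Let $\ell\ge2^{16}$, $J=1$ and $\mathcal F=\mathcal G_1=\mathcal M_{k,\ell}$. Condition 1 holds with $\Gamma_j=1600k$. Every algorithm has a feasible instance with
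$$\mathbb E[\mathcal R(T)+\mathcal V(T)]\ge\tfrac14\min\Big\{T,\sqrt{kT\ln\ell/128}\Big\}.$$
Under a constant delay $D\ge1$, every algorithm has a feasible instance with
$$\mathbb E[\mathcal R(T)+\mathcal V(T)]\ge\tfrac12\min\Big\{T,\ D\Big\lfloor\frac{\ln(\ell/2)}{2\ln(2D+1)}\Big\rfloor\Big\}.$$

For $\ell\ge k$ we have $\kappa\le2\ln\ell$, so the product $\Gamma\kappa$ in Theorem 1 is necessary. The same example shows that $\Gamma^{\rm con}/\Gamma^{\rm unc}$ can be of order $\log N$. It also shows that the delay term must contain $\kappa$.

Next consider the cancellation-free regret $\mathcal R^+(T)=\sum_t(f^*-f(x_t))^+$.

**Theorem 5.** In the setting of Theorem 1, there is an algorithm that satisfies, with probability at least $1-p$,
$$\mathcal R^+(T)+\mathcal V(T)\le\tilde O\big((\Gamma\kappa)^{2/5}T^{3/5}\big).$$
For nondecreasing functions on $\lceil T^{1/5}\rceil+1$ ordered arms, every algorithm has a feasible instance with
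$$\mathbb E[\mathcal R^+(T)+\mathcal V(T)]\ge T^{3/5}/96,$$
even when $f$ is known.

**Remark 2.** The proof of Theorem 1 in [1] bounds the regret of each round by a nonnegative confidence width. It therefore bounds $\mathcal R^+$. On monotone functions, no choice of confidence bounds can make that analysis beat $T^{3/5}$, whereas STEL achieves $\tilde O(\sqrt T)$. Paired play accounts for the difference: when the descent overshoots $f^*$, the incumbent lies correspondingly far above $f^*$.

The proofs are in Appendices D and E.

## 7 Conclusion

We reduced bandits with cumulative constraint violation to unconstrained bandits on small sets of arms, for arbitrary function classes. The price is $\sqrt\kappa$ up to powers of $\log T$, and it cannot be avoided. The reduction also identifies a dimension that governs both problems. It remains open which classes admit an efficient swap test, and whether the factor $\min(\beta,\Gamma)$ in the delay term is necessary. We have not treated non-stationary environments.

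## References

1. H. Guo, Q. Zhu, X. Liu. Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. arXiv:2211.14720, 2022.
2. W. Xu, Y. Jiang, B. Svetozarevic, C. Jones. Constrained efficient global optimization of expensive black-box functions. ICML, 2023.
3. X. Zhou, B. Ji. On kernelized multi-armed bandits with constraints. NeurIPS, 2022.
4. Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
5. A. Gangrade, T. Chen, V. Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694.
6. K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033.
7. H. Hu, D. Simchi-Levi, N. Azizan. Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101.
8. D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
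9. A. Losalka, J. Scarlett. No-regret algorithms for safe Bayesian optimization with monotonicity constraints. arXiv:2406.03264.
10. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
11. D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
12. S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
13. F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
14. N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.
15. A. Verma, Z. Dai, B. K. H. Low. Bayesian optimization under stochastic delayed feedback. ICML, 2022.
16. S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. ICML, 2023.
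17. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
18. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
19. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
20. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
21. J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024.
22. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
23. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proof of Theorem 1

We use the following standard consequence of the chain rule and Pinsker's inequality [23, Chapters 14–15].

**Change of measure.** Suppose two environments differ only in certain observations, each with KL divergence at most $c$. If an event is decided after seeing at most $n$ of these observations, its probabilities in the two environments differ by at most
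$$\sqrt{nc/2}.\tag{2}$$

A table entry has centered 1-sub-Gaussian noise, with the same law at every arm. Entries with means $\mu$ and $\mu'$ have divergence at most $(\mu-\mu')^2$. Indeed, this is the divergence between $\mathcal N(\mu,\frac12)$ and $\mathcal N(\mu',\frac12)$, and adding independent noise cannot increase it.

By (1) and the choice of $\epsilon_*$, we have $m_j\le T$ and $n_\sigma\le T$. So Condition 1 covers all set sizes and horizons used in a probe.

### A.1 Proof of Lemma 1

Write $h=h_j$ and $m=m_j$. In any probe, the usage vector $U$ and the flagged set $\Phi$ satisfy
$$\|U\|_1\le\Delta^2L\sum_{\sigma\ge\Delta}n_\sigma\le86L\Gamma_j,\qquad |\Phi|\le L\sum_{\sigma\ge\Delta}\frac{n_\sigma}{\tau_\sigma}\le2^{17}L^3\Gamma_j .\tag{3}$$
The number of entries read from an unflagged record is at most
$$\tau:=L\sum_{\sigma\ge\Delta}\tau_\sigma\le\tfrac43\,2^{-11}\Delta^{-2}.\tag{4}$$

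**Part (a).** The number of requests is $2(m+\|U\|_1)/\Delta^2\le4m/\Delta^2$.

A replay that asks for an unrevealed entry of $Y_i$, $i\ge1$, gives that record usage greater than $U_i$. A replay that asks for more than $\tau$ entries of $Y_0$ flags the swapped record. Neither kind contributes to $q(U)$ or $q_x(U)$. So both numbers are determined by the revealed data. Moreover, $q_x$ depends on $Y_0$ only through its first $\lfloor\tau\rfloor$ entries.

**Part (b).** Let $h(x)\ge v$. Then $x$ differs from every $z_i$. Given all arms and tables, $U$ has law $q$, so
$$\mathbb P(x\in E\mid\text{arms, tables})=\sum_uq(u)\,\mathbb 1\{q(u)\le2q_x(u)\}\le2\sum_uq_x(u).$$
The expectation of the last sum is the probability that the swapped record is not flagged. It suffices to bound this probability by $2^{-L}$.

The support of $\nu$ is nonempty, so $v-\Delta\ge0$. Hence there is a scale $\sigma\ge\Delta$ with
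$$\sigma\le h(x)-v+\Delta<2\sigma .$$
Consider one run at this scale. Condition on the arms, the bag, its order and all earlier runs. The unread entries are still independent with their original laws.

First suppose the swapped record had entries with mean $h(x)$. The run would then be a bandit instance from $\mathcal H_j$, with level $v-\Delta+\sigma\le h(x)$. Every other arm lies at least $\sigma$ below this level. By Condition 1, the expected number of pulls of other arms is at most
$$\sqrt{\Gamma_jn_\sigma}/\sigma=n_\sigma/8 .$$
Since $\tau_\sigma\le n_\sigma/2$, Markov's inequality shows that the run fails to flag the swapped record with probability at most $1/4$.

The actual entries have mean $h(z_0)$, and $|h(x)-h(z_0)|\le2\sigma+5\Delta\le7\sigma$. Flagging is decided after seeing at most $\tau_\sigma$ of them. By (2), the probability changes by at most $\sqrt{49\sigma^2\tau_\sigma/2}\le1/4$.

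So each of the $L$ runs at scale $\sigma$ flags the record with conditional probability at least $1/2$. This proves (b).

**Part (c).** Draw $x\sim\nu$ independently. We show that $\mathbb P(x\notin E)\le1/4$.

*Step 1: undoing the swap.* Replace $Y_0$ by a table $Y$ for $x$. The event $\{x\notin E\}$ depends on at most $\tau$ entries of $Y_0$, and $|h(x)-h(z_0)|\le5\Delta$. By (2) and (4), its probability changes by at most $\sqrt{25\Delta^2\tau/2}\le1/8$.

After this replacement, the records $Z_0=(x,Y)$ and $Z_i=(z_i,Y_i)$, $1\le i<m$, are i.i.d.

*Step 2: stability.* Fix $Z=(Z_0,\dots,Z_{m-1})$. Let $B_0,\dots,B_{m-1}$ be independent fair bits, and probe $\{Z_i:B_i=1\}$. Let $W$ list the usages and flag indicators of all $m$ records.

By (3), $W$ is a vector of $2m$ nonnegative integers with sum at most $s=2^{18}L^3\Gamma_j$. Since $m=2^{13}s$, its entropy satisfies
$$H(W)\le\ln\binom{2m+s}{s}\le s\ln\big(e(1+2^{14})\big)\le11s .$$
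Let $\theta_i(Z)$ be the total variation distance between the laws of $W$ given $B_i=0$ and given $B_i=1$. Pinsker's inequality gives $I(B_i;W)\ge\theta_i^2/2$. Independence of the bits gives $\sum_iI(B_i;W)\le H(W)$. Therefore
$$\frac1m\sum_i\theta_i(Z)\le\sqrt{22s/m}\le\frac1{16}.$$
A probe orders its records at random, so permuting the records permutes the $\theta_i$. The records are i.i.d., and hence $\mathbb E\,\theta_0(Z)\le1/16$.

*Step 3: rejection.* Let $\mathcal B=\{u:q_x(u)<q(u)/2\}$. Consider the event that record $0$ is unflagged and the other usages form a vector in $\mathcal B$. It has probability $q(\mathcal B)$ given $B_0=0$, and probability $q_x(\mathcal B)$ given $B_0=1$. Thus
$$\theta_0\ge q(\mathcal B)-q_x(\mathcal B)\ge q(\mathcal B)/2 .$$
After the replacement, $\mathbb P(x\notin E)=\mathbb E\,q(\mathcal B)\le1/8$. Adding the $1/8$ from Step 1 proves (c). ∎

### A.2 Proof of Lemma 2

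Call a screening *accurate* if $|\hat h_j-h_j(x)|\le\Delta$ for every $j$ at every stage $\Delta$ that it reaches. A screening is inaccurate with probability at most $2(J+1)Le^{-L}$. An accurate screening has three properties:

- if it reaches stage $\Delta$, then $\operatorname{def}(x)\le6\Delta$;
- if it gives label $(j,\Delta)$, then $v_j-6\Delta\le h_j(x)\le v_j-\Delta$;
- if it gives no label, then $\operatorname{def}(x)\le3\epsilon$.

We analyze an idealized Search that aborts before the Success step if any screening in the trial was inaccurate. It agrees with the real procedure unless it aborts. Without an abort, (a) holds.

**Cost.** A request at screening stage $\Delta$, or in a test at scale $\Delta$, has $\operatorname{def}(x)+\epsilon\le7\Delta$. By Lemma 1(a), one trial contributes at most
$$\sum_{\Delta\ge\epsilon}7\Delta\Big(\frac{2LM}{\Delta^2}+\sum_j\frac{4m_j}{\Delta^2}\Big)\le\frac{29LM}{\epsilon}.$$
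Since $P\le2\kappa L$ and $M=2^{34}L^4\Gamma$, we have $29PLM\le\Lambda$. This gives (c).

**Progress.** Consider a trial that starts with the set $A$ and ends with $A'$. For the analysis, draw and screen one extra arm $x\sim\pi(\cdot\mid A)$. Relabel every inaccurate or unlabeled draw as "stop". The $M+1$ pairs (arm, label) are i.i.d.

The trial *continues* if none of the $M$ real draws has the label "stop". If it continues and $x\in A'$, then one of the following occurs.

1. The extra draw is the only one labeled "stop". By exchangeability, this has probability at most $1/(M+1)\le1/8$.
2. Its label is some $(j,\Delta)$ held by at most $m_j$ of the $M+1$ draws. By exchangeability, this has probability at most $L\sum_jm_j/(M+1)\le1/8$.
3. Its label is tested and the test does not reject $x$. Given all labels, the arms with that label are i.i.d. from a distribution as in Lemma 1. By Lemma 1(c), this has probability at most $1/4$.

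It follows that
$$\mathbb E\big[\pi(A')\,\mathbb 1\{\text{the trial continues}\}\mid A\big]\le\pi(A)/2 .$$
Let $\mathcal C$ be the event that Search fails without aborting, and let $A_{\rm end}$ be its final set. Iterating gives
$$\mathbb E[\pi(A_{\rm end})\mathbb 1_{\mathcal C}]\le2^{-P}\le e^{-\kappa}2^{-L}.\tag{5}$$

**Success.** Let $w\le(f^*-\epsilon)^+$. Since $\epsilon\ge T^{-1/2}$, every $x\in G$ satisfies $h_j(x)\ge v_j$ for all $j$. There are at most $P(J+1)L$ tests. By Lemma 1(b), each such $x$ is removed with probability at most $P(J+1)L\,2^{1-L}$.

By Fubini's theorem and Markov's inequality, more than half the mass of $G$ is removed with probability at most $4P(J+1)L\,2^{-L}$. Otherwise $\pi(A_{\rm end})\ge e^{-\kappa}/2$. By (5), this occurs together with $\mathcal C$ with probability at most $2^{1-L}$.

Adding the probability of an abort, the lemma fails with probability at most $3PM(J+1)L\,2^{-L}$. By (1), $PM\le T$ and $3(J+1)L\le T$. The failure probability is therefore at most $T^22^{-L}\le p/(2T)$. ∎

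### A.3 Proving Theorem 1

Call each pass of the outer loop an epoch. As long as the conclusions of Lemma 2 hold, level $0$ never fails, and an epoch makes at most $2L$ calls. There are then at most $2L^2\le T$ calls in total. So these conclusions hold for all calls with probability at least $1-p/2$, and we work on this event.

**The incumbent.** We claim that at the start of epoch $\epsilon$,
$$f^*\le\bar w\le f(\bar x)+10\epsilon,\qquad g_j(\bar x)\le b_j+8\epsilon\quad\forall j.\tag{6}$$
This is clear for $\epsilon=1$.

Suppose the epoch ends with successful level $w$ and arm $x$. Lemma 2(a) gives $f(x)\ge w-3\epsilon$ and $g_j(x)\le b_j+4\epsilon$. Either $w=\bar w$, or level $w+\epsilon$ failed, in which case Lemma 2(b) gives $f^*<w+2\epsilon$. In both cases,
$$f^*\le\min(\bar w,w+2\epsilon)\le f(x)+5\epsilon .$$
This proves (6) for $\epsilon/2$. It also shows that the final incumbent has regret and violation at most $5\epsilon_*$ per round.

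**The overshoot.** For $i\ge1$, the descent tries depth $2^i\epsilon$ only after failing at depth $2^{i-1}\epsilon$. By Lemma 2(b), that failure implies $2^{i-1}\epsilon<\bar w-f^*+\epsilon$. Bisection stays above the last level of the descent. Hence every level $w$ tried in the epoch satisfies $\bar w-w\le2(\bar w-f^*)+2\epsilon$, that is,
$$w+\bar w\ge2f^*-2\epsilon.\tag{7}$$

**Regret and violation.** Consider the two rounds that serve a request at $x$. By (6) and (7), their total regret is
$$2f^*-f(x)-f(\bar x)\le2f^*-w+\operatorname{def}(x)-\bar w+10\epsilon\le\operatorname{def}(x)+12\epsilon .$$
Their total violation is at most $\operatorname{def}(x)+9\epsilon$.

Both bounds are nonnegative, so cutting off at round $T$ adds at most $1$, for an incomplete pair. By Lemma 2(c),
$$\mathcal R(T),\ \mathcal V(T)\le\sum_{\epsilon\ge\epsilon_*}2L\cdot\frac{12\Lambda}{\epsilon}+5\epsilon_*T+1\le\frac{48L\Lambda}{\epsilon_*}+5\epsilon_*T+1.\tag{8}$$
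Since $\epsilon_*$ is within a factor of two of $\sqrt{L^7\Gamma\kappa/T}$, the theorem follows. ∎

## Appendix B: Proofs of Corollary 1 and Theorem 2

We use two known algorithms.

- **MOSS** [23, Theorem 9.1]. On $k$ arms with means in $[0,1]$ and 1-sub-Gaussian noise, its expected regret is at most $\min(n,39\sqrt{kn}+k)\le40\sqrt{kn}$.
- **BPE** [17, Theorem 1 and Proposition 1]. On a finite set $S$, for a function of RKHS norm at most $B$, its regret is at most $(B+\sqrt{\log(|S|/\delta)})\sqrt{n\gamma_n}$, up to constant and logarithmic factors, with probability $1-\delta$. It uses $O(\log\log n)$ batches.

### B.1 Proof of Corollary 1

For item 1, BPE with $|S|\le T$ and $\delta=1/T$ gives $\Gamma_j=\tilde O(\gamma_T)$. The RKHS balls are uniformly Hölder, so $\kappa=O(\log T)$.

For item 2, divide the other $d-1$ coordinates into cells of side $1/r$, where $r=\lceil n^{1/(d+1)}\rceil$. In each resulting column, keep an arm of $S$ that is furthest in the favorable direction. This loses $O(1/r)$ in value. MOSS on the kept arms has regret $O(\sqrt{r^{d-1}n}+n/r)=O(n^{d/(d+1)})$. Thus $\Gamma_j=O(T^{(d-1)/(d+1)})$ and $\kappa=O(\log T)$.

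For item 3, playing the appropriate extreme arm of $S$ has zero regret, so $\Gamma_j=1$. In each case Theorem 1 applies. ∎

### B.2 Proving Theorem 2

**Upper bounds.** Take $\Gamma_0=\Gamma_1=1600\,\mathsf d$, and let $|S|\le m_j$. If $|S|\le\mathsf d$, MOSS has regret at most $\sqrt{\Gamma_jn}$. If $|S|>\mathsf d$, then $S$ is not unstructured, so for all $n\le T$,
$$\mathfrak R_n(\mathcal H_j,S)<\sqrt{n|S|/(2^{31}L^3)}\le\sqrt{\Gamma_jn}.$$
Hence Condition 1 holds.

Apply Theorem 1 on any arm set, at any horizon $2\le n\le T$, with $p=1/T$ and $\kappa=\ln N$. Shortening the horizon only decreases $L$ and $m_j$. The failure event adds at most $1$ in expectation, and the case $n=1$ is trivial. Taking $J=1$ bounds $\Gamma^{\rm con}$. Taking $J=0$ with reward class $\mathcal H_j$ bounds $\Gamma^{\rm unc}$.

**Lower bounds.** The definition of an unstructured set gives $\Gamma^{\rm unc}\ge1+\dim_T(\mathcal H_j)/(2^{31}L^3)$ for each $j$.

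For $\Gamma^{\rm con}$, we show that constrained algorithms provide base learners with $\Gamma_j=\lceil\Gamma^{\rm con}\rceil$.

- For $\mathcal H_0$, run a constrained algorithm with budget $1$ and a fixed, simulated cost function. Its regret is the unconstrained regret.
- For $\mathcal H_1$ and a level $w\in[0,1]$, use budget $1-w$ and a fixed, simulated reward function. The instance is feasible when $w\le\max_Sh_1$, and its violation is $\sum_t(w-h_1(x_t))^+$. Levels outside $[0,1]$ impose no requirement.

Let $S$ be unstructured for $\mathcal H_j$ at horizon $n$. Since $\mathfrak R_n\le n$, we have $|S|\le2^{31}L^3n$, and so $\ln|S|=O(L)$. Apply Theorem 1 with $J=0$, arm set $S$ and reward class $\mathcal H_j$. It gives
$$\sqrt{n|S|/(2^{31}L^3)}\le\mathfrak R_n(\mathcal H_j,S)\le O\big(L^4\sqrt{\Gamma^{\rm con}n}\big).$$
Therefore $|S|=O(L^{11}\Gamma^{\rm con})$. ∎

## Appendix C: Proof of Theorem 3

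We may assume (1) and $L^8\Gamma\kappa\le\rho T$, since otherwise the bound is trivial.

Within a batch, the rounds whose feedback is used depend only on the delays. Distinct requests use distinct rounds, and the noise coordinates are independent. So the answers have the same law as without delay, and Appendix A applies to the sequence of requests.

**Length of a batch.** Let $c=\lceil L/\rho\rceil$. Fix a request and a coordinate. The probability that none of its first $c$ scheduled plays has delay at most $D$ is at most $e^{-L}$.

We need this only for batches whose first $c$ cycles fit within the horizon, and these contain at most $T$ requests. Thus, except with probability $T(J+1)e^{-L}\le p/2$, every batch occupies at most $c$ cycles and $D+2$ further rounds. The cycles cost at most $c$ times the first term of (8). Each further round costs at most $1$.

**Number of batches.** The screenings of a trial take at most $L$ batches.

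Implement a test by first revealing $1/\Delta^2$ entries of each table. Whenever the base learner issues a batch of pulls, compute the usages $U_i$ including that batch. Then extend table $i$ to $(U_i+1)/\Delta^2$ entries. This reveals exactly the entries that the test requires.

A probe has at most $L^2$ runs, so there are at most $L^2\beta$ extensions. Each nonempty extension increases $\|U\|_1$, so by (3) there are also at most $86L\Gamma$ of them. There are at most $2L^2P$ trials. The total number of batches is therefore $O(L^5\kappa\min(\beta,\Gamma))$.

Combining these bounds gives
$$\mathcal R(T),\ \mathcal V(T)\le\frac{48cL\Lambda}{\epsilon_*}+5\epsilon_*T+O\big(L^5\kappa\min(\beta,\Gamma)(D+2)\big).$$
Substituting $\epsilon_*$ and using $\Gamma\kappa\le T$ proves the general bound. For kernels, BPE has $\beta=\tilde O(1)$, and $\kappa=\tilde O(1)$. ∎

## Appendix D: Proof of Theorem 4

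Call $\{c\}\times[\ell]$ a chain. On any $S$, a best arm for $\mathcal H_0$ is the top arm of $S$ in some chain. A best arm for $\mathcal H_1$ is the bottom arm of $S$ in some chain. MOSS on these at most $k$ arms gives $\Gamma_j=1600k$.

**Immediate feedback.** Use independent standard Gaussian noise and budget $0$. Set
$$\epsilon=\min\Big\{1,\sqrt{\tfrac{k\ln\ell}{128T}}\Big\},\qquad \tau=\Big\lfloor\frac{T}{k\ln\ell}\Big\rfloor\le\frac T2 .$$
Draw $a_1,\dots,a_k\in[\ell]$ and $i\in[k]$ uniformly and independently.

In the *null* instance, $f(c,y)=g_1(c,y)=\epsilon\mathbb 1\{y\ge a_c\}$. The *planted* instance differs only in that $g_1(x^*)=0$ at $x^*=(i,a_i)$. In the planted instance, each round away from $x^*$ adds exactly $\epsilon$ to $\mathcal R+\mathcal V$.

Let $\mathcal E$ be the event that $x^*$ is played more than $\tau$ times. It suffices to show that $\mathcal E$ has probability at most $1/2$ in the planted instance.

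In the null instance, $i$ is independent of the transcript. So chain $i$ is played more than $8T/k$ times with probability at most $1/8$.

Now condition on $i$ and $(a_c)_{c\ne i}$. Stop the transcript after $\lfloor8T/k\rfloor$ plays in chain $i$, or at round $T$. Let $\mathcal L$ be the set of arms of chain $i$ played more than $\tau$ times in the stopped transcript. Then $|\mathcal L|\le8\ln\ell\le\sqrt\ell$.

Compare the null instance with a reference instance in which both functions vanish on chain $i$. The divergence between the stopped transcripts is at most $8T\epsilon^2/k\le(\ln\ell)/16$. In the reference instance the transcript is independent of $a_i$, so $x^*\in\mathcal L$ has probability at most $\ell^{-1/2}$. Data processing and the inequality $\mathrm{kl}(\alpha,\alpha')\ge\alpha\ln(1/\alpha')-\ln2$ give
$$\mathbb P_{\rm null}(x^*\in\mathcal L)\le\frac{(\ln\ell)/16+\ln2}{(\ln\ell)/2}\le\frac14 .$$
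Hence $\mathbb P_{\rm null}(\mathcal E)\le3/8$.

The event $\mathcal E$ is decided after at most $\tau$ observations at $x^*$. By (2), planting changes its probability by at most $\sqrt{\tau\epsilon^2/4}\le1/8$. So the expected value of $\mathcal R+\mathcal V$, averaged over planted instances, is at least $\epsilon T/4$.

**Delayed feedback.** Use no noise and budget $0$. On chain 1, set $f=\mathbb 1\{y\ge a\}$ and $g_1=\mathbb 1\{y>a\}$, with $a$ uniform. Set both functions to zero on the other chains.

Fix the learner's random seed. The plays in a block of $D$ consecutive rounds do not depend on feedback from that block. As $a$ varies, $D$ given plays produce at most $2D+1$ feedback patterns. Over all values of $a$, the first $r$ blocks can therefore contain at most $rD(2D+1)^r\le(2D+1)^{2r}$ distinct arms.

For $r=\lfloor\ln(\ell/2)/(2\ln(2D+1))\rfloor$, this number is at most $\ell/2$. With probability at least $1/2$, the arm $(1,a)$ is not played in these blocks, and every round in them costs $1$. ∎

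## Appendix E: Proof of Theorem 5

**Upper bound.** Let $\epsilon$ be the smallest scale that is at least $(L^7\Gamma\kappa/T)^{2/5}$. Then $\epsilon\ge\epsilon_*$. Put $\zeta=\epsilon\lceil\epsilon^{-1/2}\rceil\in[\sqrt\epsilon,2\sqrt\epsilon]$.

Call Search at levels $1,(1-\zeta)^+,(1-2\zeta)^+,\dots$ until it succeeds. Bisect as in STEL, and play the resulting arm thereafter. Each request is served by a single play. With probability at least $1-p$, the conclusions of Lemma 2 hold for all calls.

Every request has violation at most $\operatorname{def}(x)+\epsilon$. For the regret, there are two kinds of calls.

- At most $1/\zeta+1$ calls fail during the descent. Their levels exceed $f^*-\epsilon$, so their requests have $(f^*-f(x))^+\le\operatorname{def}(x)+\epsilon$.
- There are at most $L+1$ other calls. Their levels are at least $f^*-\epsilon-\zeta$, so their requests have $(f^*-f(x))^+\le(1+\zeta/\epsilon)(\operatorname{def}(x)+\epsilon)$.

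As in Appendix A.3, the final arm costs $O(\epsilon)$ per round. Lemma 2(c) gives
$$\mathcal R^+(T)+\mathcal V(T)=O\big(L\Lambda\epsilon^{-3/2}+\epsilon T\big)=\tilde O\big((\Gamma\kappa)^{2/5}T^{3/5}\big).$$

**Lower bound.** Let $K=\lceil T^{1/5}\rceil$. Take arms $0,\dots,K$, reward $f(y)=y/K$, budget $0$, and independent standard Gaussian noise. Instance $a\in\{0,\dots,K\}$ has cost $K^{-2}\mathbb 1\{y>a\}$, so its optimal arm is $a$.

Suppose $\mathbb E_a[\mathcal R^++\mathcal V]\le B$ for every $a$, where $B>0$. Let $N_{<a}$, $N_a$ and $N_{>a}$ count the plays below, at and above $a$. Then
$$\mathbb E_aN_{<a}\le BK,\qquad \mathbb E_aN_{>a}\le BK^2 .$$
If $B\ge T/(24K^2)$, we are done, because $K\le2T^{1/5}$. Assume otherwise.

Since $\mathbb E_0N_{>0}\le BK^2$, some $a\ge1$ has $\mathbb E_0N_a\le BK$. Let $\mathcal E$ be the event that the count of arm $a$ exceeds $8BK$ while the total count of the arms below $a$ is still at most $8BK$. Markov's inequality gives $\mathbb P_0(\mathcal E)\le1/8$.

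Under instance $a$, with probability at least $3/4$ we have both $N_{<a}\le8BK$ and $N_{>a}\le8BK^2$. Since $T>24BK^2$, this forces $N_a>8BK$. Hence $\mathbb P_a(\mathcal E)\ge3/4$.

The two instances differ only on arms $1,\dots,a$, with divergence $K^{-4}/2$ per observation. The event $\mathcal E$ is decided after at most $16BK$ such observations. By (2),
$$\tfrac58\le\sqrt{4B/K^3}.$$
Therefore $B\ge25K^3/256\ge T^{3/5}/96$. ∎
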